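# Identifying Causal Effects From Observational Data Beyond the Nonparanormal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicting the result of an intervention requires knowing which variables are causes, and observational data often leave this open. In a nonparanormal system the variables are unknown monotone transformations of a linear Gaussian model, and Mahmoudi and Wit (2016) obtain one causal effect curve for each graph in a Markov equivalence class. In this paper, we keep the unknown transformations, drop normality, and find all models that share the distribution of a given one. The errors may have arbitrary smooth positive densities on intervals, and only the given model must satisfy a weak form of faithfulness. There are exactly two sources of ambiguity. One is the recombination of equations with normal errors. The other is the reversal of a path whose distribution belongs to an explicit list. From three nodes onwards, this list consists of sums and ratios of gamma variables. In particular, if every node has at least two neighbours and at most one error is normal, then the graph, the transformations and the causal effects are identified.

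## 1 Introduction

Many scientific questions ask how one variable would respond if another were changed. When the experiment cannot be done, the answer must come from observational data. For linear Gaussian models these data determine the causal graph only up to Markov equivalence (Verma and Pearl, 1990), so Maathuis et al. (2009) report one effect for each graph in the class. Harris and Drton (2013) showed that the class can be learned from ranks when the data are nonparanormal, that is, Gaussian after unknown monotone transformations (Liu et al., 2009). Mahmoudi and Wit (2016) studied the resulting effects on the scale of measurement, where they are curves. Their answer is again a collection of candidates.

Another line of work removes the ambiguity by giving up normality. Shimizu et al. (2006) proved that a linear model with non-normal errors is identifiable. Hoyer et al. (2008) found the equivalence classes when some errors are normal, and Rothenhäusler et al. (2018) did so for partially linear models with normal errors. These results require knowing the scale on which the errors are additive. For gene expression this could be the raw scale, the logarithmic scale or neither.

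We ask what can be identified when both the scales and the error distributions are unknown. Such a model is a post-nonlinear mixture (Taleb and Jutten, 1999; Achard and Jutten, 2005). The identifiability theorems of those papers need two nonzero entries in every row or every column of the mixing matrix, which an acyclic model never has. The closest work is Zhang and Hyvärinen (2009), who list the non-identifiable post-nonlinear models for two variables when the error density is positive on the whole line. For larger graphs, Peters et al. (2014) and Bodik and Chavez-Demoulin (2023) obtain sufficient conditions in related models by assuming that conditional pairs are identifiable. This does not say which exceptions survive in a network, or which competing models they produce.

We determine the entire equivalence class for any number of variables. The exceptional distributions are largely classical. They include conditionally specified families (Arnold et al., 1999), the independence properties of Lukacs (1955), Matsumoto and Yor (2001) and Koudou and Vallois (2012), and the neutrality of the Dirichlet distribution (James and Mosimann, 1980). Our contribution is to prove that the list is complete and to determine where in a graph its members can be reversed. We borrow the mixed derivative of the log-density from Hoyer et al. (2009) and Zhang and Hyvärinen (2009), and the removal of sinks from Peters et al. (2014).

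In Section 2, we define the model. In Section 3, we state the main theorem and its consequences for causal effects. Section 4 contains the proof and Section 5 gives examples.

## 2 Causal effects in transformed linear models

In a directed acyclic graph (DAG), $\mathrm{pa}(j)$ denotes the parents of node $j$. A *root* has no parents, a *sink* has no children, and an *isolated* node has neither. Let each of $X_1,\dots,X_p$ take values in an open interval on which its distribution function is continuous and strictly increasing.

A *representation* $M$ of their joint distribution consists of a DAG, nonzero coefficients $b_{jk}$, and continuous strictly monotone functions $h_j$, called *scales*, such that

$$
Z_j=\sum_{k\in \mathrm{pa}(j)}b_{jk}Z_k+\varepsilon_j,\qquad Z_j=h_j(X_j). \tag{1}
$$

The errors are independent. Each has a *regular* density, meaning one that is positive and $C^\infty$ on an open interval and zero elsewhere. We call this interval its support. Normal errors give the nonparanormal model.

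We do not distinguish representations that differ by affine changes of the scales. Names of distributions are also understood up to affine maps. A *log-gamma* variable is the logarithm of a gamma variable, and *log-beta* and *logit-beta* are defined likewise.

The causal effect of $X_i$ on $Y=X_y$ is the derivative in $x$ of $E[Y\mid \mathrm{do}(X_i=x)]$. It is zero if $y\in\mathrm{pa}(i)$. Otherwise (Pearl, 2009),

$$
E[Y\mid \mathrm{do}(X_i=x)]=\int E[Y\mid x,x_{\mathrm{pa}(i)}]\,dP(x_{\mathrm{pa}(i)}). \tag{2}
$$

We speak of causal effects only where these expressions are defined. By (2), the effect is identified as soon as $\mathrm{pa}(i)$ is.

We use one condition on a representation.

**(F)** No variable with a log-gamma error is independent of one of its parents.

Faithfulness implies (F). The condition is void unless some node has a log-gamma error and at least two parents.

## 3 Equivalence classes of transformed linear models

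### 3.1 General description of the equivalence class

We first list vectors that have both a *forward* representation with graph $1\to\dots\to n$ and a *backward* representation with the opposite graph. For two variables there are three types. Densities are given up to a constant, and any parameters that make them integrable are allowed.

**Type A.** For $\alpha,\beta\ge0$, take

$$x^{a-1}y^{b-1}e^{-xy-\alpha x-\beta y},\qquad x,y>0.$$

The forward scales are $\log(x+\beta)$ and $\log y$. The backward scales are $\log x$ and $\log(y+\alpha)$.

**Type B.** For $\alpha,\beta,\gamma,\delta\ge0$ with $\alpha\delta\ne\beta\gamma$, take

$$x^{a-1}y^{b-1}(\alpha+\beta x+\gamma y+\delta xy)^{-c},\qquad x,y>0.$$

The forward scales are $\log\frac{\alpha+\beta x}{\gamma+\delta x}$ and $\log y$. The backward scales are $\log x$ and $\log\frac{\alpha+\gamma y}{\beta+\delta y}$.

**Type C.** Let $P,Q$ be smooth and positive on $(l,r)$. Let $h'=1/P$ and $\tilde h'=1/Q$, with $h(r-)=\infty$ and $\tilde h(l+)=-\infty$. For $a>0$, take

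$$(y-x)^{a-1}\{Q(x)P(y)\}^{-(a+1)/2}e^{\nu\tilde h(x)-\mu h(y)},\qquad l<x<y<r.$$

Unless $a=1$, both $P$ and $Q$ must be polynomials of degree at most two. Both variables have forward scale $h$ and backward scale $\tilde h$.

In types A and B each conditional distribution is a scale family, which gives the two representations. For type C, note that when $P$ has degree at most two, $P(x)\partial_x+P(y)\partial_y$ annihilates $(y-x)^2/\{P(x)P(y)\}$. This ratio is thus a function of $h(y)-h(x)$, and similarly for $Q$.

For longer chains, let $S_1<S_2<\cdots$ and $T_1<T_2<\cdots$ be partial sums of gamma variables, and let $U$ be a further gamma variable. All these gamma variables are independent, with rate one and arbitrary shapes.

| Type | Chain | Forward scales | Backward scales |
|---|---|---|---|
| D1 | $S_1,\dots,S_n$ | $x$ | $\log x$ |
| D2 | $\frac{S_1}{S_{n+1}},\dots,\frac{S_n}{S_{n+1}}$ | $\log(1-x)$ | $\log x$ |
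| D3 | $\frac{S_1}U,\dots,\frac{S_k}U,\ U,\ \frac{T_m}U,\dots,\frac{T_1}U$ | $\log(1+x)$ for the $S_i/U$, otherwise $\log x$ | $\log(1+x)$ for the $T_j/U$, otherwise $\log x$ |

In D3 we allow $k=0$ or $m=0$, and the entry $U$ may be omitted. When present it is called the *pivot*. Its two scales coincide.

These representations hold because successive ratios of gamma partial sums are independent of each other and of the last sum. For instance, the forward errors of D3 are the logarithms of

$$\frac{U+S_1}{U},\ \dots,\ \frac{U+S_k}{U+S_{k-1}},\quad U+S_k,\quad T_m,\quad \frac{T_{m-1}}{T_m},\ \dots,\ \frac{T_1}{T_2}.$$

A *listed chain* is one of these six types, read in either direction. We now define two operations on a representation.

A **normal move** keeps the scales and all equations with non-normal errors. It replaces the equations with normal errors by linear combinations of them, so that the result is again a representation. This ambiguity is already present when the scales are known (Hoyer et al., 2008).

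For the second operation, consider a path $v_1\to\dots\to v_n$, with $n\ge2$, that starts at a root. Let $Z^*_{v_n}$ be $Z_{v_n}$ minus the contribution in (1) of any parents other than $v_{n-1}$. The path is *reversible* if

1. $(Z_{v_1},\dots,Z_{v_{n-1}},Z^*_{v_n})$ is a listed chain on its forward scales, and
2. no node of the path, except a pivot, meets an edge outside the path.

**Reversing** the path replaces its $n$ equations and scales by those of the backward representation.

The new errors are independent functions of the $n$ old ones. The other equations remain valid, because they involve the path only through its pivot. No cycle arises: either no edge enters the path from outside, or $v_n$ is the pivot and the remaining nodes have no children off the path. So reversal produces a representation, and disjoint paths can be reversed together.

**Theorem 1.** *Let $M$ be a representation without isolated nodes that satisfies (F). The representations of the same distribution are exactly those obtained from $M$ by reversing a possibly empty set of node-disjoint reversible paths and then making a normal move.*

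The proof is given in Section 4. The competing representations need not be faithful or satisfy (F). Excluding isolated nodes loses nothing, since by Proposition 3 below they are isolated in every representation.

### 3.2 Special cases

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that $\varepsilon_i$ is not normal and that $i$ lies on no reversible path. Then $\mathrm{pa}(i)$ and every causal effect of $X_i$ are identified.*

Indeed, neither operation changes the equation of $i$.

**Corollary 2.** *Under the assumptions of Theorem 1, suppose that one of the following holds:*

1. *every node has at least two neighbours;*
2. *no child of a root has a gamma, log-gamma, log-beta or logit-beta error;*
3. *all errors have support $\mathbb R$ and no root has a log-gamma error.*

*Then all scales are identified. If, in addition, at most one error is normal, then $M$ is the only representation.*

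*Proof.* Each condition excludes reversible paths. One end of such a path is not a pivot, so it has exactly one neighbour. By Proposition 1 below, the error of $v_2$ belongs to one of the four families in condition 2. If the errors of $v_1$ and $v_2$ both have support $\mathbb R$, then property (R1) below shows that $v_1$ is a pivot and has a log-gamma error. Finally, a normal move on at most one equation changes nothing. ∎

## 4 Pairs, chains and sinks

We first classify pairs, then chains, and then reduce a general graph to these by removing sinks. We use three standard facts about independent non-degenerate variables $A$ and $B$ (see Kagan et al., 1973).

- $A$ is not independent of $A+B$.
- If $A+B$ is normal, then so are $A$ and $B$ (Cramér).
- If two linear forms in $A,B$ with all four coefficients nonzero are independent, then $A$ and $B$ are normal (Darmois–Skitovich).

Let $M$ and $\tilde M$ represent the same distribution, and put $g_j=\tilde h_j\circ h_j^{-1}$. Call node $j$ *rigid* if $g_j$ is affine.

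Each $g_j$ is smooth with nonvanishing derivative. To see this, note that the density $f$ of $Z$ is smooth and positive on an open convex set $\Omega$ and vanishes elsewhere. The homeomorphism $g=(g_j)$ maps $\Omega$ onto the corresponding set for $\tilde Z$. On a box in $\Omega$, the product of the Stieltjes measures $|dg_j|$ has density $f/(\tilde f\circ g)$. Hence $g_j\in C^1$ and $g_j'\ne0$. The same identity shows that $g\in C^k$ implies $g\in C^{k+1}$.

### 4.1 Pairs

The following proposition overlaps with Zhang and Hyvärinen (2009) and Koudou and Vallois (2012). We prove it because we need all supports and the exact scales. As in Kim and McCann (2010), we read a mixed derivative as a pseudo-Riemannian metric.

A *Killing field* is a vector field whose local flow preserves the metric. On a connected surface these fields form a space of dimension at most three, and one that vanishes on an open set vanishes everywhere (O'Neill, 1983, Chapter 9).

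**Proposition 1.** *Suppose a pair has representations $1\to2$ and $2\to1$. If both nodes are rigid, all errors are normal. Otherwise, after monotone changes of the variables, the pair and its scales are of type A, B or C. The errors of the non-root nodes are then log-gamma in type A, logit-beta in type B, and gamma or log-beta in type C.*

*Proof.* Normalize so that $Z_2=Z_1+\varepsilon$ and $g_1(Z_1)=g_2(Z_2)+\tilde\varepsilon$. If both $g_i$ are affine, their slopes differ, since $\varepsilon$ is not independent of $Z_2$. The Darmois–Skitovich theorem then gives normality. Assume from now on that they are not both affine.

Let $J$ be the support of $Z_1$. Let $e^\phi$ and $e^\psi$ be the densities of $\varepsilon$ and $\tilde\varepsilon$, with supports $I$ and $\tilde I$. On $\Omega=\{z_1\in J,\ z_2-z_1\in I\}$,

$$
f(z_1,z_2)=f_1(z_1)e^{\phi(z_2-z_1)}=f_2(z_2)e^{\psi(g_1(z_1)-g_2(z_2))}|g_1'(z_1)|. \tag{3}
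$$

*Step 1: supports.* Given $Z_2=z$, the support of $Z_1$ is

$$J\cap(z-I)=g_1^{-1}(g_2(z)+\tilde I).$$

Each endpoint of the right side is constant in $z$ if the matching end of $\tilde I$ is infinite, and strictly monotone otherwise. If $e=\inf I$ is finite, the upper endpoint $\min(\sup J,z-e)$ is not constant. Therefore $\sup J=\infty$, and $g_1(z-e)-g_2(z)$ is constant. The same reasoning applies to $\sup I$.

Suppose $I$ had finite length $L$. Then $J=\mathbb R$, and $g_1(z+L)-g_1(z)$ and $g_2(z+L)-g_2(z)$ would equal the same constant. By (3), $f_1(z_1+L)/f_1(z_1)=f_2(z_2+L)/f_2(z_2)$ on $\Omega$. This ratio would be constant, which contradicts the integrability of $f_1$.

After reflections and shifts, two cases remain:

- *Line:* $I=\tilde I=\mathbb R$ and $g_1(J)=\mathbb R$.
- *Half-line:* $I=(0,\infty)$, $\sup J=\infty$, and $g_1=g_2$ is increasing and tends to $-\infty$ at $\inf J$.

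*Step 2: the error density.* Put $\lambda=\phi''$ and $u_i=1/g_i'$. The mixed derivative of the logarithm of (3) gives

$$
\lambda(z_2-z_1)\,dz_1dz_2=\psi''(g_1-g_2)\,dg_1dg_2. \tag{4}
$$

This form is preserved by $\partial_1+\partial_2$ and by $K=u_1\partial_1+u_2\partial_2$. The second invariance reads

$$
(u_2-u_1)\lambda'+(u_1'+u_2')\lambda=0. \tag{5}
$$

Suppose $\lambda\not\equiv0$, and let $I_0$ be a maximal interval on which $\lambda\neq0$. On $\Omega_0=\{z_1\in J,\ z_2-z_1\in I_0\}$, the form (4) is a metric and $K$ is a Killing field.

The difference $u_2-u_1$ vanishes on no open subset of $\Omega_0$. Otherwise $K$ would be a constant multiple of $\partial_1+\partial_2$ on a box, hence on $\Omega_0$, and $g_1$ would be affine. In the half-line case $g_2=g_1$ would be affine too. In the line case we would have $J=\mathbb R$, so $\Omega_0$ would project onto the whole $z_2$-axis, and again $g_2$ would be affine.

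The curvature of (4) is a constant multiple of $(\log|\lambda|)''/\lambda$. It is a function of $z_2-z_1$ annihilated by $K$, so it is constant. For $w=|\lambda|^{-1/2}$ this says that $ww''-w'^2$ is constant. Differentiating shows that $w''/w$ is constant. Thus $w$ is bounded on bounded intervals, and so $I_0=I$.

In the line case $\lambda\equiv0$ is not integrable, and $w$ must be a constant, an exponential or a hyperbolic cosine. If $w$ is constant, (5) makes $u_1'=-u_2'$ constant. Since $u_2$ has no zero on $\mathbb R$, both $u_i$ are then constant, which we excluded. After an affine change, integrability leaves

$$\phi(t)=bt-e^t\qquad\text{or}\qquad \phi(t)=bt-c\log(1+e^t),$$

up to an additive constant.

In the half-line case with $\lambda\not\equiv0$ we have $w(0+)=0$. Otherwise letting $z_2\downarrow z_1$ in (5) would give $u_1'=0$. So $w$ is linear or a hyperbolic sine. After scaling, and up to an affine term,

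$$\phi(t)=(a-1)\log t\qquad\text{or}\qquad\phi(t)=(a-1)\log(e^t-1),\qquad a>0.$$

The value $a=1$ covers $\lambda\equiv0$. These are the four families in the statement.

*Step 3: scales and joint density.* Consider two positive functions that factorize as in (3), with the same $g_1,g_2$ and $\lambda$. By (4), their functions $\phi$ and $\psi$ agree up to affine terms. Their ratio is therefore a multiple of $e^{\nu g_1(z_1)-\mu z_2}$. The parameters $a,b$ in types A and B, and $\mu,\nu$ in type C, absorb every such factor. It suffices to match $\lambda$ and the scales.

If $\phi(t)=bt-e^t$, put $\xi=e^{-z_1}$ and $y=e^{z_2}$. The metric is a multiple of $d\xi\,dy$, so

$$K=(k_1-k\xi)\partial_\xi+(k_2+ky)\partial_y .$$

Since $g_1$ is onto $\mathbb R$, we have $k\ne0$, and $\xi$ ranges over $(\beta,\infty)$ with $\beta=k_1/k\ge0$. Since $u_2$ has no zero, $\alpha=k_2/k\ge0$. With $x=\xi-\beta$ this is type A.

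If $\phi(t)=bt-c\log(1+e^t)$, put $\xi=-e^{z_1}$ and $y=e^{z_2}$. The metric is a multiple of $d\xi\,dy/(y-\xi)^2$. Its Killing fields are $Q(\xi)\partial_\xi+Q(y)\partial_y$ with $\deg Q\le2$. Since $g_1$ is onto $\mathbb R$, the two ends of the range of $\xi$ are the zeros of this field on the projective line. Let $N$ be a Möbius map from that range onto $(0,\infty)$. Then $(g_1,g_2)$ is a multiple of $(\log N(\xi),\log|N(y)|)$, up to constants. With $x=N(\xi)$ we have $-\xi=(\alpha+\beta x)/(\gamma+\delta x)$ with nonnegative coefficients. This is type B.

In the half-line case with $a\neq1$, take $(x,y)=(z_1,z_2)$ and $P=1$, or $(x,y)=(e^{z_1},e^{z_2})$ and $P(x)=x$. The metric is a multiple of $dx\,dy/(y-x)^2$, so $K$ is again given by a polynomial $Q$ of degree at most two. For $a=1$, take $P=1$ and $Q=u_1$. Both cases are of type C. ∎

In such a pair, a node's *child scale* is its scale in the representation where it is the child. The other is its *parent scale*. Since the nodes are not both rigid, the formulas of Section 3.1 give three properties.

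**(R1)** In types A and B each child scale has range $\mathbb R$, and a parent scale has range $\mathbb R$ only at a rigid node. A rigid node occurs only in type A with $\alpha=0$ or $\beta=0$. The pair is then $(U,T_1/U)$, in one of the two orders, and $U$ is the rigid node.

**(R2)** If a parent scale in type B is unbounded, exactly one of $\alpha,\beta,\gamma,\delta$ vanishes. Replacing $x,y$ by multiples of $x^{\pm1},y^{\pm1}$ turns the bracket into $1+x+y$. The pair is then $(S_1/U,T_1/U)$.

**(R3)** In type C, put $\rho=|d\tilde h/dh|$. The distribution of the forward parent is proportional to $\rho^{(1+a)/2}e^{\nu\tilde h-\mu h}\,dh$. Multiplying by $\rho^{-a}$ and normalizing gives that of the forward child. Both follow on dividing the joint density by a conditional density.

### 4.2 Chains

**Proposition 2.** *Suppose that $(V_1,\dots,V_n)$, with $n\ge3$, has a forward and a backward representation in which every consecutive pair is of type A, B or C. Then, after monotone changes of the variables, the chain and its scales are of type D1, D2 or D3, read in one of the two directions.*

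*Proof.* A *run* is a maximal subpath, possibly a single node, whose edges are all of type C. These edges identify the ranges of the nodes in a run. The nodes then share an interval and two scales $h,\tilde h$, and $h(V_{i+1})-h(V_i)$ is the forward error.

In each case below we find the margins of a run. They determine its distribution: the characteristic function of $h(V_i)$ will be analytic, so that of the error is obtained by division.

*Case 1: the whole chain is a run.* Compare the two expressions that (R3) gives for an interior node. Both parameters $a$ are positive, so $\log\rho$ is an affine combination of $h$ and $\tilde h$. Thus $e^{\alpha h}dh$ and $e^{\beta\tilde h}d\tilde h$ are proportional for some $\alpha,\beta$. Take a primitive of this form as the coordinate $x$. Then $1/h'$ and $1/\tilde h'$ are affine in $x$. They are not proportional, because the nodes are not rigid.

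It follows that the interval is not $\mathbb R$, and that $h$ and $\tilde h$ are not both unbounded at both ends. A forward step moves towards an end where $h$ is unbounded and away from an end where $\tilde h$ is unbounded. Hence all steps have the same direction.

After exchanging the two representations if necessary and changing $x$ affinely, the steps are upward and

$$\tilde h'(x)=\frac1x,\qquad h'(x)=\frac1{1+\kappa x},\qquad\kappa\in\{0,-1,1\}.$$

The interval is $(0,1)$ if $\kappa=-1$ and $(0,\infty)$ otherwise. By (R3), $V_1$ is gamma, beta or a ratio of gammas, respectively. Each step multiplies the density by a positive power of $x/(1+\kappa x)$. These are the margins of D1, of D2, and of D3 with $m=0$ and no pivot.

*Case 2: some edge is of type A or B.* Consider a non-rigid end of this edge. By symmetry, take it to be the forward child. By (R1), on the run starting there $h$ has range $\mathbb R$ and $\tilde h$ does not. This run must reach the end of the chain, since a following edge of type A or B would require $\tilde h$ to have range $\mathbb R$.

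Suppose the run contains an edge. Then $\tilde h$ is unbounded. Using (R2) in type B, and scaling in type A, we may take $h=\log y$ and $\tilde h=\log(1+y)$.

By (R3), the first density of the run is a product of powers of $y$ and $1+y$. In type A this density is proportional to $y^{b-1}(1+y)^{-a}e^{-\beta y}$, so $\beta=0$ and the other end of the edge is rigid. In both types the run starts with a ratio $T/U$. Each step multiplies the density by a negative power of $y/(1+y)$, which lowers the shape of $T$ and preserves that of $U$. The run is therefore $T_m/U,\dots,T_1/U$.

If neither end of our edge is rigid, the chain consists of this edge and two runs. As $n\ge3$, one run contains an edge. So our edge is the type B pair in (R2), and the Markov property gives D3 without a pivot.

If one end is rigid, (R1) shows that each edge at that node is a pair $(U,T/U)$. Each is followed by a run as above. If there are two such edges, their variables $U$ have affinely related logarithms, each with density proportional to $e^{uz-e^z}$ for some $u>0$. Comparing these densities shows that the variables coincide. This gives D3 with a pivot. ∎

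### 4.3 Sinks

**Proposition 3.** *Let $M$ satisfy (F), let $s$ be a sink of $M$, and let $\tilde M$ represent the same distribution. Then one of the following holds.*

**(a)** *The node $s$ is isolated in both representations.*

**(b)** *After a normal move of $\tilde M$, the node $s$ is a sink with the same nonempty parent set and the same equation in both. It and its parents are rigid.*

**(c)** *The node $s$ has a parent $t$ in $M$ that is its only child in $\tilde M$. Its other parents in $M$ are its parents in $\tilde M$. If there are any, then they and $s$ are rigid. With $Z_s^*=b_{st}Z_t+\varepsilon_s$ and $\tilde Z_s^*=\tilde\varepsilon_s$, the equation of $t$ in $\tilde M$ is*

$$\tilde Z_t=\tilde b_{ts}\tilde Z_s^*+\tilde\varepsilon_t .$$

*The pair $(Z_t,Z^*_s)$ is of type A, B or C, with backward scales $(\tilde Z_t,\tilde Z_s^*)$.*

*Proof.* Write $Z_s=\ell+\varepsilon_s$, and let $e^\phi$ be the density of $\varepsilon_s$. We may take $G=g_s^{-1}$ increasing. Let $c_1,\dots,c_k$ be the children of $s$ in $\tilde M$, listed in a causal order. After division by the coefficient of $\tilde Z_s$, the equations of $s,c_1,\dots,c_k$ read

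$$\tilde Z_s-m_i=e_i,\qquad i=0,\dots,k.$$

Here the $m_i$ are linear forms in the other $\tilde Z_j$, and $m_0,e_0,\dots,e_k$ are independent. Let $e^{\psi_i}$ be the density of $e_i$.

Call $i$ *active* if $m_i\ne0$. Every $i\ge1$ is active, and $0$ is active unless $s$ is a root of $\tilde M$. For $i\geq1$, node $c_i$ occurs in $m_i$ and in no earlier form. So the active forms are linearly independent, and their vector $m$ ranges over an open convex set.

Given the other variables, $\tilde Z_s$ has density proportional to $\prod_i e^{\psi_i(y-m_i)}$. This conditional distribution determines $\ell$. Hence $\ell=\Lambda(m)$ for a smooth $\Lambda$, and

$$
\sum_{i=0}^k\psi_i(y-m_i)=\phi(G(y)-\Lambda(m))+\log G'(y)+\text{a function of }m. \tag{6}
$$

If no index is active, then $\ell=0$. If $\ell=0$, then $\tilde Z_s$ is independent of $m$, so no index is active. This is (a). From now on $\ell\ne0$, and so $\nabla\Lambda$ never vanishes.

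*Step 1: $s$ is a sink of $\tilde M$.* Matching conditional quantiles gives $g_s(\ell+e)=m_0+\chi(e)$ on the support of $\varepsilon_s$, for a fixed function $\chi$. So $g_s'(\ell+e)=\chi'(e)$, and varying $\ell$ shows that $g_s$ is affine. Then $m_0=\kappa\ell+\text{constant}$ with $\kappa\neq0$. Differentiating gives $\tilde b_{sj}g_j'=\kappa b_{sj}$ for every $j\neq s$, where absent edges have coefficient zero. This is (b).

*Step 2: all of $e_0,\dots,e_k$ are normal.* Let $\bar m_i$ and $\bar e_i$ be the averages over the indices $0,\dots,i$, with weights proportional to $1/\mathrm{Var}(e_j)$. Replace the equations by

$$m_i-\bar m_{i-1}=\bar e_{i-1}-e_i\quad(1\le i\le k),\qquad \tilde Z_s-\bar m_k=\bar e_k .$$

The new errors are jointly normal and uncorrelated. The $i$th equation expresses $\tilde Z_{c_i}$ through earlier nodes other than $s$. So this is a normal move that makes $s$ a sink, and Step 1 gives (b).

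*Step 3: $s$ is a root of $\tilde M$ with one child $t$.* The pair $(\ell,Z_s)$ satisfies

$$Z_s=\ell+\varepsilon_s,\qquad \Lambda^{-1}(\ell)=g_s(Z_s)-e_1 .$$

The density of $\ell$ is regular, as one sees by dividing the joint density by that of $\varepsilon_s$. So Proposition 1 applies. If the errors are normal, use Step 2. Otherwise the pair is of type A, B or C.

Since $\Lambda'\ne0$, the forms $\ell$ and $m_1$ involve the same nodes. Suppose they involve some $j\ne t$. The mixed derivative of $\ell=\Lambda(m_1)$ in $\tilde z_j,\tilde z_t$ gives $\Lambda''=0$. By (R1) the pair is of type A, so $\varepsilon_s$ is log-gamma. But in $\tilde M$, node $j$ is a parent of $t$ and hence not a descendant of the root $s$. Thus $X_s$ is independent of $X_j$, contrary to (F). So $t$ is the only node involved, and (c) holds.

*Step 4: at least two indices are active.* Differentiating (6) in $y$ and then in an active $m_i$ gives

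$$
\psi_i''(y-m_i)=\phi''(G(y)-\Lambda)\,G'(y)\,\partial_i\Lambda . \tag{7}
$$

We first show that every active $e_i$ has support $\mathbb R$. Let $a_j$ be the lower end of the support of $e_j$, and suppose $a_i$ is finite for an active $i$. The conditional support of $\tilde Z_s$ has lower end $L(m)=\max_j(m_j+a_j)$. This equals $m_i+a_i$ on an open set, obtained by taking $e_i$ close to $a_i$.

Since $L$ is not constant, the support of $\varepsilon_s$ has a finite lower end $a$, and $L=g_s(\Lambda+a)$. The point $\Lambda+a$ lies inside the range of $Z_s$, because the range of $\Lambda$ is open. So $L$ is both smooth and piecewise affine, and it must equal $m_i+a_i$ everywhere. Thus $\Lambda$ depends on $m_i$ alone. A finite upper end has the same consequence.

Any other active $e_j$ must then have support $\mathbb R$, as $\Lambda$ is not constant. But (7) gives $\psi_j''\equiv0$, which is impossible for a density on $\mathbb R$. This proves the claim. It follows that $(y,m)$ ranges over a product of intervals, that $m_k$ ranges over $\mathbb R$, and that $\varepsilon_s$ has support $\mathbb R$.

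We next use an elementary fact. If a nonzero smooth function satisfies $q(y-m)=A(m)E(y)$ on a product of intervals, then $A'E+AE'=0$, so $q$ and $E$ are exponentials with the same rate.

By (7), the functions $y\mapsto\psi_i''(y-m_i)$ and $y\mapsto\psi_j''(y-m_j)$ are linearly dependent for distinct active $i,j$. Fix $m_j$ so that the second is nonzero, and vary $m_i$. The fact, together with integrability, gives $\psi_i''(x)=-C_ie^{\gamma x}$, with $C_i>0$ and a common $\gamma$. Applying it again to (7) gives $\phi''(x)=-Ce^{\delta x}$ with $C>0$. Separating variables in (7),

$$
e^{\delta G(y)}G'(y)\propto e^{\gamma y},\qquad e^{-\delta\Lambda}\,\partial_i\Lambda\propto e^{-\gamma m_i}, \tag{8}
$$

with positive constants of proportionality.

If $\delta=0$, then $\gamma=0$, since $G$ is onto $\mathbb R$. So $G$ is affine and all active errors are normal. By (6), $e_0$ is normal even when it is inactive. Step 2 applies.

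Let $\delta\ne0$, so that $\varepsilon_s$ is log-gamma. Then $\gamma\ne0$, since otherwise the positive function $e^{-\delta\Lambda}$ would be affine and non-constant in $m_k\in\mathbb R$. Integrating (8),

$$e^{-\delta\ell}=A+\sum_{i\text{ active}}A_ie^{-\gamma m_i},\qquad A_i\ne0 .$$

Put $t=c_k$. Only $m_k$ involves $\tilde z_t$, and $\partial\ell/\partial\tilde z_t$ is a function of $\tilde z_t$ alone. Differentiating the last display in $\tilde z_t$ therefore shows that

$$
e^{\gamma m_k-\delta\ell}=Ae^{\gamma m_k}+\sum_{i\text{ active}}A_ie^{\gamma(m_k-m_i)} \tag{9}
$$

is a function of $\tilde z_t$ alone. It also shows that $t$ is a parent of $s$ in $M$.

Now differentiate (9) in any other coordinate. Exponentials of distinct linear forms are linearly independent. So for every active $i<k$, the form $m_k-m_i=e_i-e_k$ is a nonzero multiple of $\tilde Z_t$. If $i\ge1$, this makes $X_t$ independent of $X_s$, contrary to (F). Hence $k=1$, the index $0$ is active, and the equation of $t$ has the form stated in (c).

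It remains to check the scales. By (8), $e^{\delta G(y)}$ is an affine function of $e^{\gamma y}$. Both have range $(0,\infty)$, so $\delta Z_s=\gamma\tilde Z_s+\text{constant}$. By (9), $\delta(\ell-b_{st}Z_t)=\gamma m_0+\text{constant}$. Thus $s$ and its other parents are rigid, these parents are the nodes of $m_0$, and $Z_s^*$ is affine in $\tilde Z^*_s$. As in Step 3, Proposition 1 applies to $(Z_t,Z_s^*)$, and (c) follows. ∎

### 4.4 Proof of Theorem 1

Both operations produce representations. Conversely, let $\tilde M$ be any representation of the distribution.

Remove the nodes one at a time, in reverse causal order of $M$. What remains of $M$ always satisfies (F), so Proposition 3 applies at each step. In cases (a) and (b), make the normal move if there is one, and set aside the equation of $s$.

In case (c), *mark* the edge $t\to s$ of $M$ and set aside the equations of both $s$ and $t$. Give $t$ a temporary root equation with error $\tilde b_{ts}\tilde\varepsilon_s+\tilde\varepsilon_t$. This error is regular, being a margin of a pair of type A, B or C. It is not normal, by Cramér's theorem. In every case we are left with a representation of the remaining variables.

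A temporary equation is never altered by a normal move. Its node has no parent in the reduced $\tilde M$, so it cannot play the role of $t$ again. When that node is itself removed, it falls under (a), or under (c) with no other parents. Consequently the marked edges form disjoint directed paths in $M$. Each starts at a root, and only its last node can have additional parents. Both ends of every unmarked edge are rigid, by (b) and (c).

Discard the temporary equations, and let $\hat M$ consist of the $p$ other equations that were set aside. They arise from those of $\tilde M$ by invertible linear combinations among equations with normal errors. Each such combination preserves the independence of all $p$ errors.

Off the marked paths, the equations of $\hat M$ are those of $M$. For non-roots this is (b). A root off these paths meets an unmarked edge, since it is not isolated, and so it is rigid.

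On a marked path, the equations of $\hat M$ form a backward representation of $(Z_{v_1},\dots,Z_{v_{n-1}},Z_{v_n}^*)$. Every consecutive pair is of type A, B or C. By Proposition 2, or directly if $n=2$, this is a listed chain. By (R1) and the table, its only possible rigid node is a pivot. Since unmarked edges meet only rigid nodes, the path is reversible.

Thus $\hat M$ is $M$ with the marked paths reversed, and $\tilde M$ is obtained from $\hat M$ by a normal move. ∎

## 5 Examples

### 5.1 Gaussian errors

If all errors are normal, condition 2 of Corollary 2 holds. Every representation is then a linear Gaussian model for the normal scores. So admitting non-normal errors adds no competing model for nonparanormal data, and no new curve to the collection considered by Mahmoudi and Wit (2016).

### 5.2 Exponential errors

Let $X_2=X_1+E$, with $E$ standard exponential. Let $X_1$ have any regular density $\pi$ whose support is unbounded above, and put $H(x)=\int_{-\infty}^xe^z\pi(z)\,dz$. Given $X_2$, the ratio $H(X_1)/H(X_2)$ is uniform. Hence

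$$\log H(X_1)=\log H(X_2)-E',$$

with $E'$ exponential and independent of $X_2$. This is type C with $a=1$. The causal effect of $X_1$ on $X_2$ is one in the first model and zero in the second, whatever $\pi$ is.

Now give $X_1$ a second child. The pair has no pivot, so it is no longer reversible, and the edge $1\to2$ is identified.

### 5.3 Gamma errors

The chain $(S_1,S_2,S_3)$ has representations $1\to2\to3$ and $1\leftarrow2\leftarrow3$. By Theorem 1 it has no others. In particular, the fork $1\leftarrow2\to3$ is excluded. Unlike a Markov equivalence class, this class cannot be traversed by reversing one edge at a time.

Finally, let $V=S_1/U$ and $X=WU$, where $W$ is independent of $(S_1,U)$ and $\log W$ has a regular density. Then

$$\log X=\log W-\log(1+V)+\log(U+S_1)$$

represents the collider $W\to X\leftarrow V$. Reversing $V\to X$ gives

$$\log X=\log W+\log U,\qquad \log V=\log W-\log X+\log S_1 .$$

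Here $V$ is independent of its parent $W$. The same happens whenever the last node of a reversed path has other parents. Such reversals can therefore be ignored if the competing models are required to be faithful.

## 6 Conclusion

In this paper, we have described all linear acyclic models with unknown monotone scales that share the distribution of a given model satisfying (F). Not knowing the scales adds just one ambiguity to those of linear models: the reversal of listed paths, each of which has an end with a single neighbour. Away from these paths, a variable with a non-normal error has identified parents, and hence a unique causal effect curve on the scale of measurement.

The result concerns identification, and we have not studied estimation rates. It does not cover feedback, hidden confounding, or error densities with interior kinks or gaps.
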